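\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lm}{\lambda^-}
\newcommand{\lp}{\lambda^+}
\newcommand{\Xc}{X_\perp}
\newcommand{\Yc}{Y_\perp}
\newcommand{\Xb}{\overline{X}}
\newcommand{\Yb}{\overline{Y}}
\newcommand{\Wcl}{\mathcal{W}(\lm,\lp)}
\newcommand{\Mcl}{\mathcal{M}(\lm,\lp)}

\begin{document}
\title{A Short Proof of the Consensus Constraints for Decentralized
Performance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the consensus constraints theorem of Colla and
Hendrickx, which makes it possible to bound the worst-case performance of
decentralized optimization methods by semidefinite programming. The original
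proof lifts the averaging matrix to all coordinates, identifies the spectrum of
the lifted matrix, and checks each matrix inequality in an orthonormal
eigenbasis. We instead write the spectral assumption as the positivity of two
commuting matrices $A$ and $B$. The three inequalities of the theorem are then
the congruences of $A$, $B$ and $AB$ by the data, and the positivity of $AB$
follows from a classical one-line identity. The proof covers the entire
statement, in any dimension and for any spectral range. The same viewpoint
gives a short proof of the known converse, with an explicit interpolating
matrix.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper aims to simplify the proof of the theorem that
underlies the spectral approach to performance estimation in decentralized
optimization \cite[Theorem~1]{CH}. In this setting, each of $N$ agents knows
one function $f_i:\R^d\to\R$, and together they seek to solve
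\begin{equation*}
  \underset{x\in\R^d}{\mathrm{minimize}}\quad \frac1N\sum_{i=1}^N f_i(x).
\end{equation*}
Many methods, such as distributed subgradient descent \cite{NO}, alternate
local computations with consensus steps
\begin{equation}\label{eq:step}
  y_i^k=\sum_{m=1}^N w_{im}\,x_m^k,\qquad i=1,\dots,N,\quad k=1,\dots,K.
\end{equation}

A performance guarantee is most useful when it holds for every averaging matrix
$W=[w_{im}]$ with a given range of eigenvalues. To compute such guarantees,
Colla and Hendrickx \cite{CH} eliminate $W$ from \eqref{eq:step}. Their theorem
shows that the scalar products of the vectors $x_i^k,y_i^k\in\R^d$ satisfy
linear equalities and linear matrix inequalities (LMIs) in which only the two
ends of the range appear.

\subsection{Contributions}
We prove this theorem in full in Section~\ref{sec:main}. The assumption on $W$
says that two commuting matrices $A$ and $B$, which measure the gaps between
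$W$ and the ends of the range, are positive semidefinite. If $\delta$ is the
length of the range, then
\begin{equation*}
  \delta\,AB=ABA+BAB,
\end{equation*}
so $AB$ is positive semidefinite as well. Multiplying $A$, $B$ and $AB$ on both
sides by the data matrix gives the three LMIs. No eigenbasis, Kronecker
spectrum, operator norm or matrix square root is needed.

In Section~\ref{sec:converse}, we reverse the argument and rebuild a matrix $A$
from the data. This proves in a few lines the converse obtained in
\cite{BHG,CH24}. The statements are due to the authors cited, and the tools are
classical. Our contribution is the shorter derivation, which we compare with
the existing ones in Section~\ref{sec:comparison}.

\subsection{Related work}
The theorem was proved for $d=1$ in \cite{CH21} and for every $d$ in \cite{CH},
both times by expanding the data in an eigenbasis. A version in coordinates
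adapted to the consensus subspace appears in \cite{CH22}.

The closest alternative argument is that of Bousselmi, Hendrickx and Glineur
\cite[Theorem~3.3]{BHG}. They characterize the data that can be interpolated by
a symmetric matrix with eigenvalues in an interval, by shifting the interval
and applying a result on matrices of bounded norm. Building on this,
\cite[Section~2.2]{CH24} shows that the consensus constraints describe exactly
a class of linear steps larger than \eqref{eq:step}. See \cite{RBCH} for a
tutorial and \cite{BDLGH} for other spectral sets.

We borrow two ideas from operator theory. The identity above, in the form
$S-S^2=S^2(I-S)+S(I-S)^2$, is a step in a proof, usually attributed to
F.~Riesz, that commuting positive operators have a positive product; see
\cite[Theorem~9.3-1]{Kreyszig}. The matrix built in Section~\ref{sec:converse}
is a finite-dimensional Krein--von Neumann extension \cite{Krein,TS}. The same
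formula is used in block symmetric rank-one updates and in Nystr\"om
approximation. We verify directly everything we use about both.

\section{The PEP approach}
A performance estimation problem (PEP) maximizes the error of a method over all
admissible problem instances \cite{DT}. It can often be written as a
semidefinite program whose variables are function values and the Gram matrix
$G$ of the vectors produced by the method \cite{THG}. The constraints that fit
in such a program are the following ones.

\begin{definition}[Gram-representable \cite{THG,CH}]
A constraint is \emph{LMI Gram-representable} if it is equivalent to finitely
many LMIs in the entries of $G$ and the function values. Linear equalities and
inequalities count as LMIs.
\end{definition}

We only need the submatrix $G_c$ of $G$ that holds the scalar products of the
vectors $x_i^k$ and $y_i^k$ from \eqref{eq:step}.

\section{Consensus steps in PEP}

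\subsection{Class of averaging matrices}
Let $-1<\lm\le\lp<1$ and $\delta=\lp-\lm$. We write $\one\in\R^N$ for the
all-ones vector.

\begin{definition}[Spectral class \cite{CH}]
The class $\Wcl$ consists of the symmetric matrices $W\in\R^{N\times N}$ with
$W\one=\one$ whose eigenvalues $\lambda_1=1,\lambda_2,\dots,\lambda_N$ satisfy
$\lambda_i\in[\lm,\lp]$ for $i\ge2$.
\end{definition}

The entries of $W$ may be negative. By symmetry, $W$ maps $\one^\perp$ into
itself, and its eigenvalues on this subspace are $\lambda_2,\dots,\lambda_N$.

\subsubsection*{Notations}
We write $C\succeq0$ when $C$ is symmetric and $v^TCv\ge0$ for all $v$. A
symmetric matrix with no negative eigenvalue has this property, because a
minimizer of $v^TCv$ on the unit sphere is an eigenvector whose eigenvalue is
the minimum.

As in \cite{CH}, the matrix $X^j\in\R^{N\times K}$ has entries
$X^j_{ik}=(x_i^k)_j$, and $X\in\R^{Nd\times K}$ is the vertical stack of
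$X^1,\dots,X^d$. The matrix $Y$ is built likewise. We let a matrix
$C\in\R^{N\times N}$ act on a stack block by block, so that $CX$ stands for
$(I_d\otimes C)X$ and \eqref{eq:step} reads $Y=WX$. Since
$X^TCY=\sum_j (X^j)^TC\,Y^j$, we have
\begin{gather}
  C\succeq0\quad\Longrightarrow\quad X^TCX\succeq0, \label{eq:congr}\\
  (X^TCY)_{kl}=\sum_{i,m=1}^N c_{im}\,(x_i^k)^Ty_m^l. \label{eq:entries}
\end{gather}
Finally, let $J=\frac1N\one\one^T$ and $\Pi=I-J$ be the orthogonal projectors
onto $\R\one$ and $\one^\perp$. Then $JX=\Xb\otimes\one$, where column $k$ of
$\Xb\in\R^{d\times K}$ is the agent average $\frac1N\sum_i x_i^k$. The centered
part of $X$ is $\Xc=\Pi X$. We define $\Yb$ and $\Yc$ in the same way.

\subsection{Gram-representable relaxation}\label{sec:main}

\begin{theorem}[Consensus constraints {\cite[Theorem~1]{CH}}]\label{thm:main}
Let $W\in\Wcl$ and $Y=(I_d\otimes W)X$. Then:
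\begin{enumerate}
\item[(i)] Both $X^TY$ and $\Xc^T\Yc$ are symmetric.
\item[(ii)] We have
\begin{gather}
  \Xb=\Yb, \label{eq:mean}\\
  \lm\Xc^T\Xc\preceq\Xc^T\Yc\preceq\lp\Xc^T\Xc, \label{eq:lin}\\
  (\Yc-\lm\Xc)^T(\Yc-\lp\Xc)\preceq0. \label{eq:quad}
\end{gather}
\item[(iii)] Each of \eqref{eq:mean}--\eqref{eq:quad} is LMI
Gram-representable.
\end{enumerate}
\end{theorem}

\begin{proof}
From $W=W^T$ and $W\one=\one$ we get $JW=WJ=J$. Hence $JY=JX$, which is
\eqref{eq:mean}, and $\Yc=W\Xc$. Part (i) follows, since $X^TY=X^TWX$ and
$\Xc^T\Yc=\Xc^TW\Xc$.

Consider the symmetric, commuting matrices
\begin{equation*}
  A=(W-\lm I)\Pi,\qquad B=(\lp I-W)\Pi .
\end{equation*}
They vanish on $\one$, and their eigenvalues on $\one^\perp$ are
$\lambda_i-\lm$ and $\lp-\lambda_i$, for $i\ge2$. Thus $A,B\succeq0$. As
$A+B=\delta\Pi$,
\begin{equation}\label{eq:key}
  \delta\,AB=AB(A+B)=A^TBA+B^TAB\succeq0 .
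\end{equation}
So $AB\succeq0$. (If $\delta=0$, then $0\preceq A=-B\preceq0$ and $AB=0$.) By
\eqref{eq:congr}, the three matrices
\begin{align*}
  X^TAX&=\Xc^T(\Yc-\lm\Xc),\\
  X^TBX&=\Xc^T(\lp\Xc-\Yc),\\
  X^TABX&=(\Yc-\lm\Xc)^T(\lp\Xc-\Yc)
\end{align*}
are positive semidefinite, which is \eqref{eq:lin} and \eqref{eq:quad}.

For (iii), let $X$ and $Y$ be arbitrary. Because $J^TJ=J$, constraint
\eqref{eq:mean} is equivalent to $(X-Y)^TJ(X-Y)=0$. Because $\Pi^T\Pi=\Pi$, the
matrices in \eqref{eq:lin} and \eqref{eq:quad} are fixed linear combinations of
$X^T\Pi X$, $X^T\Pi Y$, $Y^T\Pi X$ and $Y^T\Pi Y$. By \eqref{eq:entries},
applied to each pair of stacks, all these matrices are linear in $G_c$, with
coefficients that depend on neither $W$ nor $d$.
\end{proof}

Identity \eqref{eq:key} also explains where \eqref{eq:quad} comes from. Define
the residuals
\begin{equation}\label{eq:UV}
  U=\Yc-\lm\Xc,\qquad V=\lp\Xc-\Yc .
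\end{equation}
Constraint \eqref{eq:lin} says that $\Xc^TU\succeq0$ and $\Xc^TV\succeq0$,
while \eqref{eq:quad} says that $U^TV\succeq0$. When $Y=WX$, we have $U=AX$ and
$V=BX$, and \eqref{eq:key} becomes
\begin{equation*}
  \delta\,U^TV=(\lp U^TU-U^TWU)+(V^TWV-\lm V^TV).
\end{equation*}
For $\delta>0$, constraint \eqref{eq:quad} is therefore the sum of the two
halves of \eqref{eq:lin}, written for fictitious consensus steps with inputs
$U$ and $V$. The change of inputs is essential: data with $\Xc=0$ and $\Yc\ne0$
satisfy \eqref{eq:lin} but not \eqref{eq:quad}.

On fixed data, the implication goes the other way. This was shown in \cite{CH}
for $\lm=-\lp$ using the Cauchy--Schwarz inequality, and the general case
follows from \cite[Theorem~3.3]{BHG}. Here is a direct proof.

\begin{proposition}[Redundancy]\label{prop:red}
If $\Xc^T\Yc$ is symmetric and \eqref{eq:quad} holds, then
\begin{equation}\label{eq:coco}
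  \delta\,\Xc^TU\succeq U^TU,\qquad \delta\,\Xc^TV\succeq V^TV,
\end{equation}
and \eqref{eq:lin} holds.
\end{proposition}

\begin{proof}
Since $\delta\Xc=U+V$, the difference between the two sides of each inequality
in \eqref{eq:coco} is $U^TV=V^TU\succeq0$. If $\delta>0$, dividing by $\delta$
gives \eqref{eq:lin}. If $\delta=0$, then \eqref{eq:coco} forces $U=V=0$, and
\eqref{eq:lin} holds with equality.
\end{proof}

\subsection{Recovering a matrix from the constraints}\label{sec:converse}
Theorem~\ref{thm:main} does not depend on this subsection, which treats its
converse. Let $\tilde J=I_d\otimes J$ and $\tilde\Pi=I-\tilde J$. We denote by
$\Mcl$ the set of symmetric matrices $M\in\R^{Nd\times Nd}$ with
$M\tilde J=\tilde J$ whose eigenvalues on the range of $\tilde\Pi$ lie in
$[\lm,\lp]$.

\begin{proposition}[Interpolation \cite{BHG,CH24}]\label{prop:conv}
There exists $M\in\Mcl$ with $Y=MX$ if and only if $\Xc^T\Yc$ is symmetric and
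\eqref{eq:mean} and \eqref{eq:quad} hold. In that case, one can take
\begin{equation}\label{eq:M}
  M=\tilde J+\lm\tilde\Pi+U(\Xc^TU)^\dagger U^T,
\end{equation}
where $U$ is given by \eqref{eq:UV} and $\dagger$ denotes the Moore--Penrose
pseudo-inverse.
\end{proposition}

\begin{proof}
For necessity, the proof of Theorem~\ref{thm:main}(i)--(ii) applies with
$M,\tilde J,\tilde\Pi$ in place of $W,J,\Pi$, and with the ranges of $\tilde J$
and $\tilde\Pi$ in place of $\R\one$ and $\one^\perp$.

For sufficiency, let $S=\Xc^TU$ and $\hat A=US^\dagger U^T$. Both matrices are
symmetric, and $U=\tilde\Pi U$ gives $U^TX=S$ and $\hat A\tilde J=0$. By
\eqref{eq:coco}, we have $U^TU\preceq\delta S$, so $U$ vanishes on $\ker S$.
Since $I-S^\dagger S$ projects onto $\ker S$, and
$S^\dagger SS^\dagger=S^\dagger$, we obtain
\begin{gather*}
  \hat AX=US^\dagger S=U,\\
  \hat A^2=US^\dagger(U^TU)S^\dagger U^T
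  \preceq\delta\,US^\dagger SS^\dagger U^T=\delta\hat A .
\end{gather*}
The first line and \eqref{eq:mean} give $MX=\tilde JY+\lm\Xc+U=Y$. By the
second line, every eigenvalue $\mu$ of $\hat A$ satisfies $\mu^2\le\delta\mu$,
that is, $\mu\in[0,\delta]$. Finally, $M$ is symmetric, satisfies
$M\tilde J=\tilde J$, and agrees with $\lm I+\hat A$ on the range of
$\tilde\Pi$. Hence $M\in\Mcl$.
\end{proof}

This proof works for any orthogonal projector $\tilde J$, with \eqref{eq:mean}
read as $\tilde JX=\tilde JY$, and for any real numbers $\lm\le\lp$. The choice
$\tilde J=0$ gives \cite[Theorem~3.3]{BHG}.

When $d=1$, the classes $\Mcl$ and $\Wcl$ coincide, and \eqref{eq:M} is an
averaging matrix in closed form. When $d>1$, it need not have the form
$I_d\otimes W$. In general, no Gram-representable conditions characterize that
form exactly \cite[Theorem~3]{CH24}.

\section{Comparison with existing proofs}\label{sec:comparison}

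\paragraph{The eigenbasis proof}
The proof in \cite{CH} chooses an orthonormal eigenbasis of $I_d\otimes W$,
counts multiplicities, and identifies the $d$ eigenvectors with eigenvalue $1$.
It then expands $\Xc z$ and $\Yc z$ for an arbitrary test vector $z$, shows
that $d$ coefficients vanish, and bounds one sum for each inequality. In our
proof, the definition of $A$ and $B$ and the line \eqref{eq:key} replace all
these steps, and $d$ appears only in the notation. Our treatment of
\eqref{eq:mean}, (i) and (iii) is that of \cite{CH}, written with projectors.

\paragraph{The shifted norm proof}
The necessity argument of \cite{BHG} is also short, and our gain over it is
smaller. Applied to the centered data, it subtracts the midpoint $c$ of the
range, bounds the norm of the shifted matrix by $\delta/2$, and converts the
resulting inequality back to \eqref{eq:quad}. Constraint \eqref{eq:lin} then
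needs its own argument. The norm bound rests on the equality between the norm
and the spectral radius of a symmetric matrix. Since
$AB=\frac{\delta^2}{4}\Pi-(W-cI)^2\Pi$, this amounts to quoting $AB\succeq0$.
Identity \eqref{eq:key} proves that inequality directly, without a change of
variables, from the two matrices that already give \eqref{eq:lin}.

\paragraph{The converse}
Sufficiency is obtained in \cite{BHG} from a theorem on rectangular matrices.
That theorem is proved by factoring two Gram matrices with matrix square roots,
interpolating the factors, and rotating back to the data
\cite[Lemmas~3.4 and~3.5]{BHG}. For symmetric matrices, formula \eqref{eq:M}
and its verification replace this construction. The result of \cite{BHG} also
covers nonsymmetric matrices, which we do not treat.

\section{Conclusion}
The three LMIs of Colla and Hendrickx are the congruences of $A$, $B$ and $AB$
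by the data. The positivity of $A$ and $B$ restates the spectral assumption,
and that of $AB$ takes one line of algebra. Conversely, a single formula
rebuilds a suitable $A$ from any data that satisfy the constraints. Both the
validity of the spectral PEP formulation and the description of the steps it
allows thus have short, self-contained proofs.

\end{document}
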